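\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of the Selective Removal Guarantee\\ via Counts and Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional unlearning deletes part of an unwanted sample so that the refitted model is far from the unwanted population and close to a retained one. The main theorem of Allouah, Guerraoui and Koyejo bounds both divergences for Gaussian data, when the points farthest from the retained sample mean are deleted. We give a half-page argument that uses one binomial count and one application of Markov's inequality. It yields their preservation bound with its exact constants. Their removal bound omits a cross term, and we show that it is false as printed. We prove it, in a stronger form, with that term restored. We also recover the printed bound verbatim under explicit conditions, which cover all sufficiently large samples with fixed proportions.
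\end{abstract}

\section{Introduction}

A request to unlearn may concern a whole population, and deleting every one of its samples can be costly. \citet{allouah2026} propose to delete only the samples that lie farthest from the mean of the retained data. Their Selective Removal theorem (Section~3.2 of their paper) gives finite-sample guarantees for this rule in the Gaussian model. The difficulty in proving it is that the rule measures distances from an \emph{estimated} mean, whereas the guarantee involves a quantile of the distance from the \emph{true} mean. The published proof links the two through empirical distribution functions and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, and loses the estimation error along the way. Putting that error back with the triangle inequality spoils the constants. This raises the question: \emph{is there a direct reason why estimating the center costs nothing extra?}

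There is, and it comes from a dichotomy. If the estimate errs toward the unwanted mean, an interval around it captures more unwanted samples, so the survivors are close to it. If it errs away from the unwanted mean, each survivor is more likely to fall on the side that offsets the error. A count handles the first case, and conditioning on the distances handles the second.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item \textit{Short proof:} We bound the error of the refitted mean by a single radius, from which both guarantees follow (Theorem~\ref{th:main}). The proof needs no uniform convergence, no comparison of distribution functions, and no lemma of the original paper.
\item \textit{Constants:} We obtain the published preservation bound for all parameters. We obtain the published removal bound up to one additive sampling term in general, and verbatim under explicit conditions (Corollary~\ref{cor:printed}).
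\item \textit{Necessity of the correction:} This additive term is the only respect in which we fall short of the printed statement. A counterexample shows that it cannot be dropped (Proposition~\ref{prop:false}).
\end{itemize}

\subsection{Related Work}

\textbf{Distributional unlearning.}
The framework, the algorithm, and the idea of controlling the survivors by a folded normal quantile are due to \citet{allouah2026}. \citet{pandey2026} recast the framework in terms of hypothesis tests and study the same algorithm in further location models. Reading both guarantees off one radius, as we do, appears in their Proposition~6 on random removal. We do not use their results, and have not compared our proof or constants with their analysis of selective removal. \citet{mohanty2026} analyze a different rule, based on learned density ratios. Our subject is the original rule in its original setting.

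\medskip\noindent\textbf{Counts \& signs.}
Bounding a sample quantile by a binomial count is a textbook use of the inequality of \citet{hoeffding1963}. Conditioning on magnitudes, so that only independent signs remain, is also classical: see \citet{efron1969} and, for exponential inequalities, \citet{delapena1999}. We apply this device to biased signs, and it is their bias that absorbs the error in the center.

\section{Distributional Unlearning: Definition and Setting}

\textbf{Problem Statement.}
Let $p_1=\cN(\mu_1,\sigma^2)$ be the unwanted distribution and $p_2=\cN(\mu_2,\sigma^2)$ the retained one, with $\sigma>0$ known. We observe $x_1,\dots,x_{n_1}$ from $p_1$ and $n_2$ samples from $p_2$, all independent, where $n_1,n_2\ge1$. We may delete $f\in\{0,\dots,n_1\}$ of the $x_i$ before fitting a distribution $p$.

\begin{definition}[\citealp{allouah2026}]
The distribution $p$ achieves $(\alpha,\varepsilon)$-distributional unlearning when
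\[
\KL(p_1\|p)\ge\alpha\quad\text{(removal)}
\qquad\text{and}\qquad
\KL(p_2\|p)\le\varepsilon\quad\text{(preservation)}.
\]
\end{definition}

For $p=\cN(\hat\mu,\sigma^2)$ we have $\KL(p_i\|p)=(\mu_i-\hat\mu)^2/(2\sigma^2)$. An upper bound on $|\hat\mu-\mu_2|$ therefore controls both quantities.

\section{Algorithm and Finite-Sample Guarantees}

We first state the guarantee, and then compare it with the printed one. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Selective Removal}

\textbf{Algorithm (Selective Removal; \citealp{allouah2026}).}
\begin{enumerate}[nosep]
\item Let $\hat\mu_2$ be the average of the retained sample, and give $x_i$ the score $s_i=|x_i-\hat\mu_2|$.
\item Keep the $m\coloneqq n_1-f$ points $x_i$ of lowest score. Ties have probability zero.
\item Output $p=\cN(\hat\mu,\sigma^2)$, where $\hat\mu$ is the average of these $m$ survivors and the $n_2$ retained points. This is the maximum likelihood fit.
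\end{enumerate}

\medskip
Fix $\delta\in(0,1)$ and write
\[
\kappa\coloneqq\KL(p_1\|p_2),\qquad
L\coloneqq\ln\frac4\delta,\qquad
t\coloneqq\sqrt{\frac{2L}{n_2}},\qquad
r\coloneqq\frac m{n_2},\qquad
w\coloneqq\frac m{m+n_2}\le r.
\]
With $\Phi$ the standard normal CDF and $g(u;\kappa)\coloneqq\Phi(u-\sqrt{2\kappa})+\Phi(u+\sqrt{2\kappa})-1$, let
\[
q\coloneqq g^{-1}\Bigl(\frac m{n_1}+\sqrt{\frac L{2n_1}};\,\kappa\Bigr).
\]
As in the original statement, the first argument must be less than $1$ for $q$ to be defined. In this notation, the theorem of \citet{allouah2026} asserts $(\alpha_0,\varepsilon_0)$-distributional unlearning with probability $1-\delta$, where
\[
\varepsilon_0\coloneqq r^2q^2+\frac{2L}{n_2}=r^2q^2+t^2,
\qquad
\alpha_0\coloneqq\frac\kappa2-\frac{r^2q^2}2-\frac L{n_2}=\frac{\kappa-\varepsilon_0}2 .
\]

\begin{restatable}[Selective Removal]{theorem}{mainthm}
\label{th:main}
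Let $\rho\coloneqq wq+t$. With probability at least $1-\delta$, we have $|\hat\mu-\mu_2|\le\sigma\rho$. On this event,
\begin{align*}
\KL(p_2\|p)&\le\tfrac12\rho^2\le\varepsilon_0,\\
\KL(p_1\|p)&\ge\tfrac12\bigl(\sqrt{2\kappa}-\rho\bigr)_+^2\ge\tfrac12(\kappa-\rho^2)\ge\alpha_0-wqt.
\end{align*}
\end{restatable}

Here $(x)_+=\max\{x,0\}$. The term $t$ in the radius is the sampling error that remains even after full deletion. The term $wq$ is the weight of the survivors times the quantile that would bound them if $\mu_2$ were known. No further term is paid for selecting around $\hat\mu_2$. As $\rho\to0$, our first removal bound tends to $\kappa$, whereas $\alpha_0$ never exceeds $\kappa/2$.

\subsection{The Printed Removal Bound}

The removal step of the published proof bounds a square $(a+b)^2$ by $a^2+b^2$. The term $wqt$ in Theorem~\ref{th:main} restores the missing cross term. It can be traded for a pure sampling term, and often removed altogether.

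\begin{restatable}[Printed Constants]{corollary}{printedcor}
\label{cor:printed}
On the event of Theorem~\ref{th:main}, the following hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item If $m\ge1$, then $\KL(p_1\|p)\ge\alpha_0-L/(2m)$.
\item If $m=0$, or $t\le rwq$, or $\kappa\notin(\varepsilon_0,9\varepsilon_0)$, then $\KL(p_1\|p)\ge\alpha_0$.
\end{enumerate}
\end{restatable}

For example, fix $\kappa$, $\delta$, $n_2/n_1$ and $f/n_1\in(0,1)$, and let the samples grow. Then $t\to0$ while $rwq$ stays bounded away from zero, so the printed theorem holds verbatim from some sample size on. It does not hold for all parameters, even after subtracting a small multiple of $L/m$.

\begin{restatable}[A Correction Is Necessary]{proposition}{falseprop}
\label{prop:false}
For an integer $k\ge200$, let $p_1=\cN(2k,1)$, $p_2=\cN(0,1)$, $n_1=16k^2$, $n_2=4$, $f=n_1-1$ and $\delta=4e^{-2k^2}$. Then
\[
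\Prob\Bigl(\KL(p_1\|p)<\alpha_0-\frac L{200\,m}\Bigr)>\delta .
\]
\end{restatable}

\begin{remark}[Why signs are used]
The published preservation bound also needs a new argument. Its proof rests on a lemma \citep[Appendix~A.4]{allouah2026} that bounds the distance from the survivors' mean to $\mu_2$ by a quantile such as $\sigma q$ alone. That lemma is false. Take $m=1$ and let $n_1\to\infty$, with $p_1,p_2,n_2,\delta$ fixed. The quantile tends to $0$, while the survivor tends almost surely to $\hat\mu_2\ne\mu_2$. Repairing the lemma by the triangle inequality gives the radius $wq+(1+w)t$, which does not yield $\varepsilon_0$ when $w>\sqrt2-1$ and $q$ is small. The sign argument removes the extra $wt$.
\end{remark}

\section{Conclusion and Future Work}

The guarantee for selective removal reduces to one tail bound for the refitted mean. A count controls how far the survivors lie from the estimated center, and their signs compensate for the error in that center.

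\medskip\noindent\textbf{Moderate confidence levels.}
Our counterexample uses a very small $\delta$. We have not determined whether the printed removal bound holds for moderate $\delta$ in the cases left open by Corollary~\ref{cor:printed}(ii).

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Selective Removal}

The only result we cite is the binomial case of the inequality of \citet{hoeffding1963}: if $B\sim\mathrm{Bin}(n,\beta)$ and $\eta>0$, then $\Prob(B/n\le\beta-\eta)\le e^{-2n\eta^2}$.

\mainthm*
\begin{proof}
Shift and rescale so that $\mu_2=0$ and $\sigma=1$; then $|\mu_1|=\sqrt{2\kappa}$. Reflecting the data changes the signs of $\hat\mu$ and $\mu_1$ but leaves $\rho$ unchanged. It is therefore enough to show that $\Prob(\hat\mu>\rho)\le2e^{-L}=\delta/2$ for every $\mu_1\in\R$.

Condition on $z\coloneqq\hat\mu_2$, which is independent of the $x_i$. Let $K$ index the survivors, and put $S\coloneqq\sum_{i\in K}(x_i-z)$ and $h\coloneqq t-z$. Since $\hat\mu=z+S/(m+n_2)$, the inequality $\hat\mu\le\rho$ reads
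\begin{equation}
S\le mq+(m+n_2)h.
\label{eq:goal}
\end{equation}
We show that \eqref{eq:goal} fails with conditional probability at most $e^{-L}+e^{-n_2th}$. This suffices, because $z\sim\cN(0,1/n_2)$ gives $\E e^{-n_2th}=e^{-n_2t^2/2}=e^{-L}$. The claim is trivial for $h\le0$, so let $h>0$.

\paragraph{Count.}
Let $c$ be whichever of $0$ and $z$ is closer to $\mu_1$ (either one in a tie). An interval of fixed length gains Gaussian mass as its center approaches the mean, so
\[
p_1\bigl([c-q,c+q]\bigr)\ge p_1\bigl([-q,q]\bigr)=g(q;\kappa)=\frac m{n_1}+\sqrt{\frac L{2n_1}} .
\]
By Hoeffding's inequality, except with probability $e^{-L}$, at least $m$ of the $x_i$ lie in $[c-q,c+q]$. Their scores are at most $q+|z-c|$, hence so are the $m$ lowest scores, and
\begin{equation}
S\le m\bigl(q+|z-c|\bigr).
\label{eq:count}
\end{equation}
If $c=z$ or $z\le0$, then $|z-c|\le h$ and \eqref{eq:goal} follows.

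\paragraph{Signs.}
In the remaining case, $c=0$ and $0<z<t$. Condition also on all the scores $s_i$. This fixes $K$, and the differences $x_i-z=\pm s_i$ are independent, with probabilities proportional to $e^{\pm(\mu_1-z)s_i}$. Since $c=0$, we have $|\mu_1|\le|\mu_1-z|$, and so
\[
\E\bigl[e^{zS}\bigm|z,s_1,\dots,s_{n_1}\bigr]
=\prod_{i\in K}\frac{\cosh(\mu_1s_i)}{\cosh((\mu_1-z)s_i)}\le1 .
\]
By Markov's inequality, $zS\le n_2th$ except with probability $e^{-n_2th}$. When this and \eqref{eq:count} both hold, we use $0<h,z<t$ to get
\[
tS=zS+hS\le n_2th+hm(q+z)\le t\,(n_2h+mq+mh).
\]
This is \eqref{eq:goal}, which proves the bound on $|\hat\mu|$.

\paragraph{Preservation bound.}
If $|\hat\mu|\le\rho$, then $\KL(p_2\|p)=\frac12\hat\mu^2\le\frac12\rho^2\le w^2q^2+t^2\le\varepsilon_0$.

\paragraph{Removal bound.}
If $|\hat\mu|\le\rho$, then $|\mu_1-\hat\mu|\ge d\coloneqq(\sqrt{2\kappa}-\rho)_+$, which gives the first inequality. The other two follow from $2\kappa\le(d+\rho)^2\le2d^2+2\rho^2$ and $\rho^2\le\varepsilon_0+2wqt$.
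\end{proof}

\subsection{The Printed Removal Bound}

\printedcor*
\begin{proof}
We use $r=w(1+r)$ and the bound $\KL(p_1\|p)\ge\frac12(\kappa-\rho^2)$ of Theorem~\ref{th:main}.

(i) We have $2wqt\le2rw^2q^2+t^2/(2r)$ and $w^2(1+2r)\le r^2$. Hence $\rho^2\le\varepsilon_0+t^2/(2r)=\varepsilon_0+L/m$.

(ii) If $m=0$, then $\rho=t$. If $t\le rwq$, then $\rho\le rq$. In both cases $\rho^2\le\varepsilon_0$, as required. If $\kappa\le\varepsilon_0$, then $\alpha_0\le0$. If $\kappa\ge9\varepsilon_0$, the first removal inequality of Theorem~\ref{th:main} and $\rho\le\sqrt{2\varepsilon_0}$ give
\[
\KL(p_1\|p)\ge(\sqrt\kappa-\sqrt{\varepsilon_0})^2
=\alpha_0+\tfrac12(\sqrt\kappa-\sqrt{\varepsilon_0})(\sqrt\kappa-3\sqrt{\varepsilon_0})\ge\alpha_0 .\qedhere
\]
\end{proof}

\falseprop*
\begin{proof}
Here $m=1$, $r=\frac14$, $t=k$ and $\kappa=L=2k^2$. Since
\[
g(q;\kappa)=\frac1{n_1}+\frac14<\frac13<\Phi(4k)-\frac12=g(2k;\kappa),
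\]
we have $q<2k$. Therefore $\varepsilon_0\le\frac54k^2$ and $\alpha_0-L/(200m)\ge0.375k^2-0.01k^2=0.365k^2$.

Consider the independent events
\[
E_1=\{|x_i-2k|\le k/20\text{ for all }i\},
\qquad
E_2=\{0.95k\le\hat\mu_2\le0.96k\}.
\]
On $E_1\cap E_2$, whichever point $x_i$ survives, $\hat\mu=(x_i+4\hat\mu_2)/5$ lies in $[1.15k,\,1.18k]$. Thus
\[
\KL(p_1\|p)\le\tfrac12(0.85k)^2<0.365k^2 .
\]
The Gaussian tail bound and a union bound give $\Prob(E_1)\ge1-32k^2e^{-k^2/800}\ge\frac12$. The density of $\hat\mu_2$ is $\sqrt{2/\pi}\,e^{-2z^2}$, and the interval in $E_2$ has length at least $2$, so $\Prob(E_2)\ge e^{-2(0.96k)^2}\ge e^{-1.85k^2}$. Hence
\[
\Prob(E_1\cap E_2)\ge\tfrac12e^{-1.85k^2}>4e^{-2k^2}=\delta .\qedhere
\]
\end{proof}

\end{document}
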